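# Constant Shifting Values with Eligibility Traces: A Sharp Threshold at λ = 1/A

Claude

*Autonomous unpublished manuscript*

## Abstract

A greedy learner can be made to explore by subtracting a constant shifting value (CSV) from its rewards. The CSV-learning algorithm that Yang et al. (2016) apply to Tetris also uses eligibility traces, with an unrestricted parameter λ. We ask for which λ the shift still works. For tabular episodic tasks with at most A actions per state and small step sizes, the answer is exactly λ ≤ 1/A, whatever the horizon. In this range the greedy learner becomes optimal on every deterministic task. If near-ties are broken at random, it does so with high probability on every stochastic task. For each λ > 1/A, a single deterministic two-step task defeats every optimistic shift, however large. The threshold comes from a harmonic mean that describes how a greedy learner divides its time among tied actions.

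## Introduction

A reinforcement learning (RL) agent has to try actions before it can know their worth. Model-free methods arrange this in two main ways. Some force exploration, for example by ε-greedy choices. Others act greedily on values that are too high, so that disappointment moves the agent from one action to the next.

CSV-learning (Yang et al. 2016) is of the second kind: it subtracts a constant $\hat\rho$ from every reward and uses no other exploration. Its authors analyze the one-step update. Their Algorithm 2, however, adds undiscounted eligibility traces with any $\lambda\in(0,1)$. With traces, a good action is blamed for the bad actions tried after it. If this blame pushes its value too low, a greedy learner may never select it again.

This paper determines how much trace the shift can bear. We study the tabular form of that algorithm on episodic tasks, with a shift that makes the initial table optimistic.

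- For $\lambda\le 1/A$, the greedy learner with a small constant step size makes finitely many mistakes on every deterministic task (Theorem 1).
- The same range is safe on every stochastic task when near-ties are broken at random (Theorem 2). It does not shrink with the horizon or with the transition probabilities.
- For $\lambda>1/A$, both statements fail at horizon two, and a larger shift does not help (Theorem 3). With four actions and $\lambda=0.9$, the learner can lose 44% of the optimal return permanently.

## Preliminaries and Related Work

This section fixes notation and reviews what is known about optimism and traces.

We consider a finite Markov decision process (MDP). State $s$ has $A_s\le A$ actions. A pair $x=(s,a)$ has reward $r(x)\in[0,1]$ and transition law $P_x$, and $P_xf$ is the expectation of $f$ at the next state. For a table $Q$, let $V(s)=\max_aQ(s,a)$. We write $z_+=\max(z,0)$ and $\Delta f_k=f_{k+1}-f_k$.

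**Shifts and initial values.** Potential-based changes to the reward are equivalent to changes of the initial table (Wiewiora 2003). Machado, Srinivasan, and Bowling (2015) and Sun et al. (2022) use constant shifts to obtain optimism. Greedy Sarsa(λ) with optimistic values also appears in the mountain-car example of Sutton and Barto (1998).

**Optimism without traces.** Koenig and Simmons (1996) analyze greedy Q-learning with action penalties in deterministic tasks. Even-Dar and Mansour (2001) show that large enough initial values make greedy Q-learning near-optimal in stochastic discounted MDPs. Jin et al. (2018) obtain polynomial regret bounds by adding bonuses. All of these use one-step updates.

**Traces with forced exploration.** In discounted MDPs, Watkins's Q(λ) converges when every pair keeps being visited (Munos et al. 2016). For uncut traces, Harutyunyan et al. (2016) require $\lambda<(1-\gamma)/(2\gamma)$, a range that vanishes as the discount $\gamma$ tends to one. At the Monte Carlo end, even exploring starts can leave stable suboptimal solutions (Oliviers and Vinnicombe 2026).

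Table 1 compares these results. We know of no earlier optimality guarantee for exploration by optimistic initial values alone with a fixed $\lambda>0$. A purely greedy learner never cuts its traces, so it is an instance of Watkins's Q(λ). The threshold therefore reflects the absence of forced exploration.

**Table 1: Guarantees for tabular control**

| Work | Source of exploration | Trace parameter |
|---|---|---|
| Koenig and Simmons; Even-Dar and Mansour | initial values | $\lambda=0$ |
| Jin et al. | bonuses | $\lambda=0$ |
| Munos et al. | assumed | unrestricted, traces cut |
| Harutyunyan et al. | assumed | $\lambda<(1-\gamma)/(2\gamma)$ |
| This paper | shift or initial values | $\lambda\le1/A$, and this is sharp |

## Our Methods

We first specify the learner and then introduce the function that explains the threshold.

### Tabular CSV-learning with traces

**Assumption 1.** *The states form layers $S_1,\dots,S_{H+1}$. Actions in $S_h$ lead to $S_{h+1}$, and $S_{H+1}$ is a single terminal state of value zero. Each episode starts in $S_1$, at a state that may depend on the past.*

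All episodes have length $H$, so the shift does not change the optimal actions. An episode is a *mistake* if it contains a suboptimal action.

**Assumption 2.** *The initial table is $Q_0(s,a)=\phi(s)$, where $\phi$ vanishes at the terminal state and $r(x)-\hat\rho+P_x\phi\le\phi(s)$ for every $x=(s,a)$.*

The zero table qualifies whenever $\hat\rho\ge1$. Prior knowledge permits smaller shifts. For example, take Tetris with $H$ moves and an absorbing game-over state. The value $\hat\rho=0.4$ of Yang et al. qualifies if $\phi$ is one tenth of the number of occupied cells, and zero after the game ends.

> **Algorithm 1: Tabular CSV-learning with traces**
>
> **Input:** $\hat\rho$, $\phi$, $\lambda\in[0,1)$, tolerance $\tau\ge0$, deterministic step sizes $\alpha_k\in[0,1]$
>
> Set $Q\leftarrow Q_0$. In episode $k=0,1,\dots$, set $e\leftarrow0$ and repeat $H$ times:
>
> 1. In state $s$, choose $a$ maximizing $Q(s,a)+\tau Z_a$, with fresh independent $Z_a\sim U[0,1]$.
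> 2. Observe $r$ and $s'$. Set $\delta\leftarrow r-\hat\rho+V(s')-Q(s,a)$.
> 3. Set $e(s,a)\leftarrow e(s,a)+1$, then $Q\leftarrow Q+\alpha_k\delta e$, then $e\leftarrow\lambda e$.

The case $\tau=0$ is the purely greedy rule. A positive $\tau$ only randomizes near-ties, since an action more than $\tau$ below the maximum is never chosen.

For the convergence analysis, subtract $\phi$ from the table and replace the reward at step $h$ by
$$c_h=r(x_h)-\hat\rho+\phi(s_{h+1})-\phi(s_h).$$
The learner's behavior is unchanged. Now $Q_0=0$, and the mean rewards satisfy $c(x)\le0$. Let $Q^*$ and $V^*$ be the optimal values for these rewards.

Let $Q_k$ be the table before episode $k$. Within an episode, each layer is read before it is modified. Hence the visited pairs are updated exactly by
$$\Delta Q_k(x_h)=\alpha_kG_h,\qquad G_h=\delta_h+\lambda G_{h+1},\qquad \delta_h=c_h+V_k(s_{h+1})-Q_k(x_h),\tag{1}$$
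with $G_{H+1}=0$.

Throughout, $C$ and $O(\cdot)$ denote constants that may depend on the task, $\hat\rho$, $\phi$ and $\lambda$, but not on $\tau$, $k$ or the step sizes. Each entry is a convex combination of zero and past targets $c_h+V_k(s_{h+1})+\lambda G_{h+1}$. Backward induction therefore bounds all entries and all $G_h$ by $C$. In particular, $|\Delta Q_k(x)|\le C\alpha_k$.

### The value that a tied state passes back

The following picture motivates the proofs. Suppose all actions of a state are tied at value $y$, and action $a$ has target $u_a<y$. To remain tied, the entries must fall at the same speed. Action $a$ is therefore used with frequency proportional to $1/(y-u_a)$. Inverse-shortfall frequencies of this kind are known from the cumulative-utility model of Gilboa and Schmeidler (1997). The preceding action sees $y$ minus $\lambda$ times the mean shortfall.

**Definition 1** (Transmitted value). *For a nonnegative vector $g$, let $\kappa(g)=(\sum_a1/g_a)^{-1}$, with $\kappa(g)=0$ if some $g_a=0$. For $y\ge\max_au_a$, let*
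$$\Psi_s(y,u)=y-\lambda A_s\,\kappa\big((y-u_a)_a\big).$$

**Lemma 1.** *The function $\kappa$ is nondecreasing and 1-Lipschitz in the maximum norm, and $\kappa(g)\le\min_ag_a$. If $\lambda A_s\le1$, then $\Psi_s$ is nondecreasing in $(y,u)$ on its domain, and*
$$\max_au_a\le\Psi_s(y,u)\le y.$$

*Proof.* For positive $g$, the numbers $p_a=\kappa(g)/g_a$ sum to one, and $\partial\kappa/\partial g_a=p_a^2$. With continuity at the boundary, this gives the claims about $\kappa$ and the two bounds on $\Psi_s$. Moreover,
$$\frac{\partial\Psi_s}{\partial u_a}=\lambda A_sp_a^2\ge0,\qquad \frac{\partial\Psi_s}{\partial y}=1-\lambda A_s\sum_ap_a^2\ge0.$$
The domain is convex, so monotonicity follows. □

Thus a state whose targets are optimistic and decreasing passes back a value with the same two properties. If $\lambda A_s>1$ and $u$ has a unique maximum, then $\Psi_s(y,u)<\max_au_a$ for $y$ just above that maximum.

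## Convergence Analysis

Both proofs proceed backward through the layers. The deterministic case needs only a count of the blame. The stochastic case uses Lemma 1.

### Deterministic tasks

Call a state *$\varepsilon$-optimistic* if
$$\sum_k\sum_a(\Delta Q_k(s,a))_+\le\varepsilon\qquad\text{and}\qquad V_k(s)\ge V^*(s)-\varepsilon\ \text{ for all }k.$$
When episode $k$ visits $s$, let $J_k(s)$ be the sum of its rewards $c_h$ from $s$ onward. In a deterministic task, $J_k(s)\le V^*(s)$.

**Lemma 2.** *Let the task be deterministic, $\tau=0$, $\lambda A\le1$ and $\sup_k\alpha_k\le\varepsilon\le1$. Let $0\le h\le H$, and suppose all states in layers after $h$ are $\varepsilon$-optimistic. Then every $s'\in S_{h+1}$ satisfies*
$$\sum_{k:\ s'\text{ visited}}\alpha_k\,|V_k(s')-J_k(s')|\le C.\tag{2}$$
*If $h\ge1$, every state of $S_h$ is $C\sqrt\varepsilon$-optimistic.*

*Proof.* The entries in later layers are bounded and have bounded upward variation, so their total variation is at most $C$. By (1),
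$$\alpha_k\delta_j=\Delta Q_k(x_j)-\lambda\Delta Q_k(x_{j+1}),$$
with the last term absent for $j=H$. Greedy selection gives $J_k(s')-V_k(s')=\sum_{j>h}\delta_j$. This proves (2).

If $h=H$, each entry in the layer moves downward toward its fixed reward, and the second claim is immediate. Otherwise, fix a pair $x$ in layer $h$ with successor $s'$. Let $I_k$ indicate that $x$ is played, and put
$$v_k=V_k(s'),\qquad W_k=\sum_aQ_k(s',a),\qquad d_k=c(x)+v_k-Q_k(x).$$

Every entry at $s'$ is within $C\varepsilon$ of $v_k$. Indeed, it was maximal initially or just before its last update. That update changed it by at most $C\varepsilon$, and the maximum has since risen by at most $\varepsilon$. Hence $W_k=A_{s'}v_k+O(\varepsilon)$.

Equation (1) gives $\Delta Q_k(x)=I_k(\alpha_kd_k+\lambda\Delta W_k)$, so
$$d_{k+1}=(1-\alpha_kI_k)d_k+b_k,\qquad b_k=\Delta v_k-\lambda I_k\Delta W_k.\tag{3}$$
Since $-I_k\Delta W_k\le-\Delta W_k+(\Delta W_k)_+$, every interval satisfies
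$$\sum_{i\le k<j}b_k\le(1-\lambda A_{s'})(v_j-v_i)+C\varepsilon\le C\varepsilon.$$
The last step uses $\lambda A\le1$ and $v_j-v_i\le\varepsilon$.

We have $d_0\le0$. Summing (3) from the most recent time at which $d$ was nonpositive gives $d_k\le C\varepsilon$ for all $k$. Therefore $Q_k(x)\ge Q^*(x)-C\varepsilon$.

The upward variation of $Q(x)$ is at most $\sum_k\alpha_kI_k(d_k)_++\varepsilon$. Let $k_0\le\infty$ be the first time with $v_k\le V^*(s')+\sqrt\varepsilon$. By (2), $\sum_{k<k_0}\alpha_kI_k\le C/\sqrt\varepsilon$, so the times before $k_0$ contribute at most $C\sqrt\varepsilon$.

From $k_0$ onward, the entries at $s'$ stay in an interval of length $C\sqrt\varepsilon$ and rise by at most $\varepsilon$ in total. Thus $\sum_{k\ge k_0}|b_k|\le C\sqrt\varepsilon$. Taking positive parts in (3) and summing gives
$$\sum_{k\ge k_0}\alpha_kI_k(d_k)_+\le(d_{k_0})_++\sum_{k\ge k_0}|b_k|\le C\sqrt\varepsilon.\qquad\square$$

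**Theorem 1.** *Let the task be deterministic, $\tau=0$ and $\lambda\le1/A$. Under Assumptions 1 and 2, there are $\alpha_*>0$ and $C$ such that $\sup_k\alpha_k\le\alpha_*$ implies*
$$\sum_k\alpha_k\mathbf 1\{\text{episode }k\text{ is a mistake}\}\le C.\tag{4}$$
*In particular, a constant step size $\alpha\in(0,\alpha_*]$ produces at most $C/\alpha$ mistakes in the entire run.*

*Proof.* Let $\Gamma$ be the smallest positive gap $V^*(s)-Q^*(s,a)$. If there is none, there are no mistakes. For small $\alpha_*$, repeated use of Lemma 2 makes all states $\min(1,\Gamma/2)$-optimistic. A mistake starting at $s$ has $J_k(s)\le V^*(s)-\Gamma$, and hence $V_k(s)-J_k(s)\ge\Gamma/2$. Now apply (2) with $h=0$. □

### Stochastic tasks

The count in Lemma 2 fails for stochastic transitions, because a pair with $n$ successors receives blame from $nA$ entries. Its value can fall well below its one-step target. We show that it nevertheless stays above $Q^*$, up to a small error.

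Let $\tau>0$ and $\sigma^2=\sum_k\alpha_k^2\le\tau^2$. The action probabilities at a state with entries $q$ are $\nabla F(q)$, where
$$F(q)=\mathbb E\max_a(q_a+\tau Z_a).$$
This is the usual smoothed maximum of perturbed-leader methods (Abernethy et al. 2014). It lies between $\max q$ and $\max q+\tau$. Its gradient is $C/\tau$-Lipschitz, because moving $q$ by $d$ changes the law of $q+\tau Z$ by at most $\|d\|_1/\tau$ in total variation.

Let $\pi_k$ be the policy in episode $k$. Let $w_k(s)$ be $\alpha_k$ times the probability of visiting $s$, given the past and the start state. For $x=(s,a)$, put $w_k(x)=w_k(s)\pi_k(a|s)$. Then
$$w_k(x)P_x(s')\le w_k(s').\tag{5}$$
The mean targets $Y_k$ are determined backward from $\bar\psi_k=0$ at the terminal state:
$$Y_k(x)=c(x)+P_x\bar\psi_k,\qquad \bar\psi_k(s)=V_k(s)+\lambda\sum_a\pi_k(a|s)\big(Y_k(s,a)-Q_k(s,a)\big).$$
By (1),
$$\Delta Q_k(x)=w_k(x)\big(Y_k(x)-Q_k(x)\big)+\xi_k(x),\tag{6}$$
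where $\xi_k(x)$ is a martingale difference bounded by $C\alpha_k$.

Consider the finitely many martingale difference sequences
$$\xi_k(x),\qquad \sum_a\pi_k(a|s)\xi_k(s,a),\qquad \alpha_k\mathbf 1\{x\text{ played}\}-w_k(x).$$
Let $\mathcal E$ be the event that each has sum at most $\tau$ in absolute value over every interval of episodes. Doob's maximal inequality gives $\Pr(\mathcal E)\ge1-C\sigma^2/\tau^2$. The rest of the argument is pathwise on $\mathcal E$.

**Definition 2** (Regular state). *A state $s$ is $(\varepsilon,B)$-regular if there is a nonincreasing sequence $\psi_k(s)\in[V^*(s),0]$ such that*
$$\sum_kw_k(s)\big(|\bar\psi_k(s)-\psi_k(s)|-\varepsilon\big)_+\le\varepsilon,\tag{7}$$
$$\sum_kw_k(s)\big(\psi_k(s)-V^*(s)-\varepsilon\big)_+\le B.\tag{8}$$

Condition (7) controls absolute errors. It therefore protects every predecessor of $s$, whichever share of the visits that predecessor supplies.

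**Lemma 3.** *Let $\lambda A\le1$. For each $B$ there are $\varepsilon_0>0$ and $C$ such that the following holds on $\mathcal E$. If $\tau\le\varepsilon\le\varepsilon_0$ and all states in $S_{h+1}$ are $(\varepsilon,B)$-regular, then each $s\in S_h$ is $(C\varepsilon^{1/5},C)$-regular. Moreover, each pair $x=(s,a)$ satisfies*
$$\sum_kw_k(x)\big(V^*(s)-Q^*(x)-C\varepsilon\big)_+\le C.\tag{9}$$

*Proof.* Fix $s$ and abbreviate $q_k(a)=Q_k(s,a)$, $w_k=w_k(s)$ and $\pi_k(a)=\pi_k(a|s)$. For $x=(s,a)$, put
$$u_k(a)=c(x)+P_x\psi_k,\qquad \zeta_k(a)=Y_k(x)-u_k(a).$$
The sequence $u_k(a)$ is nonincreasing and lies in $[Q^*(x),0]$. By (5), (7) and convexity,
$$\sum_kw_k\pi_k(a)\big(|\zeta_k(a)|-\varepsilon\big)_+\le C\varepsilon.\tag{10}$$
Let $\tilde\zeta$ be $\zeta$ clipped to $[-\varepsilon,\varepsilon]$. Then (6) gives, uniformly over intervals,
$$q_j(a)-q_i(a)=\sum_{i\le k<j}w_k\pi_k(a)\big(u_k(a)-q_k(a)+\tilde\zeta_k(a)\big)+O(\varepsilon).\tag{11}$$
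A single update is also $O(\varepsilon)$, since $\alpha_k\le\tau$.

*Step 1: the entries descend together.* The summands in (11) are nonnegative while $q_k(a)<u_k(a)-\varepsilon$. Initially $q_0(a)\ge u_0(a)$, and $u_k(a)$ is nonincreasing. Applying (11) from the start of any excursion below this level gives
$$q_k(a)\ge u_k(a)-C\varepsilon.$$
Likewise, after time $i$ the summands are nonpositive whenever $q_k(a)>\max\{q_i(a),u_i(a)+\varepsilon\}$. This level is at most $q_i(a)+C\varepsilon$, so
$$q_j(a)\le q_i(a)+C\varepsilon\qquad(j\ge i).$$

Put $m_k=\min_{j\le k}V_j(s)$. The last inequality gives $q_k(a)\le m_k+C\varepsilon$. Conversely, an entry is either still zero or was within $\tau$ of the maximum just before its last update. Thus $q_k(a)\ge m_k-C\varepsilon$.

Define
$$y_k=\max\{m_k,\max_au_k(a)\},\qquad g_k(a)=y_k-u_k(a),\qquad \psi_k(s)=\Psi_s(y_k,u_k).$$
Then $y_k$ is nonincreasing, $g_k\ge0$, and
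$$|q_k(a)-y_k|\le C\varepsilon\quad\text{for all }a,k.\tag{12}$$
By Lemma 1, $\psi_k(s)$ is nonincreasing and $V^*(s)\le\psi_k(s)\le y_k\le0$. This is the only use of $\lambda A\le1$.

*Step 2: the descent takes bounded time.* Equations (11) and (12) give a constant $C_1$ with
$$\sum_{i\le k<j}w_k\pi_k(a)\big(g_k(a)-C_1\varepsilon\big)\le y_i-y_j+C_1\varepsilon.\tag{13}$$
The sequences $y_k$ and $u_k(a)$ are bounded and monotone. For any $\theta\in(0,1]$, time therefore splits into at most $C/\theta$ intervals on which each varies by at most $\theta$. Call these the *$\theta$-pieces*. An infinite last piece is handled through its finite initial segments.

If $g_k(a)>(C_1+2)\varepsilon$ somewhere on an $\varepsilon$-piece, all summands of (13) on that piece are nonnegative. Summing (13) over such pieces yields
$$\sum_kw_k\pi_k(a)\big(g_k(a)-(C_1+2)\varepsilon\big)_+\le C.$$
Now $y_k-Q^*(x)=g_k(a)+P_x(\psi_k-V^*)$. Using (5) and (8) at the successors, we obtain
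$$\sum_kw_k(x)\big(y_k-Q^*(x)-C\varepsilon\big)_+\le C.\tag{14}$$
This implies (9). Summed over actions, it also implies (8) at $s$, with parameters $(C\varepsilon,C)$.

It remains to prove (7). Put
$$E_k=\Big|\sum_a\pi_k(a)g_k(a)-A_s\kappa(g_k)\Big|.$$
By (12) and the definitions,
$$|\bar\psi_k(s)-\psi_k(s)|\le E_k+\sum_a\pi_k(a)|\zeta_k(a)|+C\varepsilon.$$
Let $\eta=\varepsilon^{1/5}$. In view of (10), it suffices to prove
$$\sum_kw_k(E_k-C\eta)_+\le C\eta.\tag{15}$$
Call $k$ *early* if $y_k>V^*(s)+\eta$, and *late* otherwise. The early times form an initial interval. For small $\varepsilon_0$, (14) gives $\sum_{k\text{ early}}w_k\le C/\eta$.

*Step 3: early times.* Take $\theta=\eta^3$, and consider the early part of a $\theta$-piece starting at $i$. Fix
$$g(a)=g_i(a)+\theta,\qquad p(a)=\kappa(g)/g(a).$$
The vector $p$ is a probability vector, and $p(a)g(a)$ does not depend on $a$. Consequently,
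$$D_k:=\sum_ag(a)\big(\pi_k(a)-p(a)\big)^2=\sum_a\big(\pi_k(a)-p(a)\big)\pi_k(a)g(a).$$
Let $L_k=F(q_k)-p\cdot q_k$. By (12), $0\le L_k\le C\varepsilon$. Smoothness of $F$ gives
$$\Delta L_k\le(\pi_k-p)\cdot\Delta q_k+C\alpha_k^2/\tau.$$
On the piece, $u_k(a)-q_k(a)=-g(a)+O(\theta)$. Substitute (6) and sum. The martingale terms total $O(\tau)$ on $\mathcal E$, because $p$ is constant on the piece. The second-order terms also total $O(\tau)$. With (10), this leaves
$$\sum w_kD_k\le C\theta\sum w_k+C\varepsilon.$$
Adding the pieces gives
$$\sum_{k\text{ early}}w_kD_k\le C\theta/\eta+C\varepsilon/\theta\le C\eta^2.$$
Since $A_s\kappa(g)=\sum_ap(a)g(a)$, Lemma 1 and Cauchy–Schwarz give
$$E_k\le C\sqrt{D_k}+C\theta\le C\eta+CD_k/\eta.$$
The early times therefore satisfy (15).

*Step 4: late times.* Here $y_k\in[V^*(s),V^*(s)+\eta]$ and $\max_au_k(a)\ge V^*(s)$, so $\kappa(g_k)\le\eta$.

Fix $a$, and let $i$ be the first late time with $g_i(a)\ge2\eta$, if there is one. Afterward $y_k$ falls by at most $\eta$ and $u_k(a)$ does not rise. Hence $g_k(a)\ge\eta\ge2C_1\varepsilon$ for all $k\ge i$, and (13) gives $\sum_{k\ge i}w_k\pi_k(a)g_k(a)\le C\eta$. Whether or not such an $i$ exists,
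$$\sum_{k\text{ late}}w_k\pi_k(a)\big(g_k(a)-2\eta\big)_+\le C\eta.$$
Since $E_k\le\sum_a\pi_k(a)g_k(a)+A\eta$, the late times satisfy (15) as well. □

**Theorem 2.** *Let $\lambda\le1/A$. For every task satisfying Assumptions 1 and 2, there are $\tau_*>0$ and $C$ with the following property. If $0<\tau\le\tau_*$ and $\sigma^2=\sum_k\alpha_k^2\le\tau^2$, then (4) holds with probability at least $1-C\sigma^2/\tau^2$.*

*Proof.* The terminal state is $(\tau,0)$-regular. On $\mathcal E$, apply Lemma 3 to layers $H,\dots,1$. The errors tend to zero with $\tau$, and the constants do not depend on $\tau$. Choose $\tau_*$ so that every application is valid and every term $C\varepsilon$ in (9) is below half the smallest positive gap.

Then $\sum_kw_k(x)\le C$ for each suboptimal pair. On $\mathcal E$, this gives $\sum_k\alpha_k\mathbf 1\{x\text{ played}\}\le C+\tau$. Summing over these pairs proves (4). □

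For example, a run of $K$ episodes with step size $\sigma/\sqrt K$ contains at most $C\sqrt K/\sigma$ mistakes with the stated probability.

Both proofs use the bound on $\lambda$ one state at a time. They remain valid if the trace decays by a factor $\lambda_s\le1/A_s$ on entering $s$. In particular, a state with one action needs no decay.

**Corollary 1.** *Consider a weakly communicating MDP with optimal gain $\rho^*$ and optimal bias $h^*$. Run Algorithm 1 along one trajectory in blocks of $H$ steps, indexing the table by position in the block. Take $\hat\rho=1$, $\phi=0$, $\lambda\le1/A$ and $\alpha_k=\alpha_0(k+1)^{-2/3}$, with $\alpha_0>0$ and $\tau$ as in Theorem 2. With the probability stated there, the lower limit of the average reward is at least $\rho^*-\operatorname{span}(h^*)/H$.*

*Proof.* By (4), the first $K$ blocks contain $O(K^{2/3})$ mistakes. The unshifted return of a block equals the optimal $H$-step value of its start state, minus the gaps of the chosen actions, plus a bounded martingale difference. The average-reward optimality equation bounds that value below by $H\rho^*-\operatorname{span}(h^*)$. The martingale strong law completes the proof. □

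## Counterexamples

We now show that the threshold cannot be raised. Let $A\ge2$, $1/A<\lambda<1$, $\phi=0$ and $\hat\rho\ge1$.

### A family of two-step tasks

Fix an integer $n\ge1$, a prize $R\in(0,1]$ and a relative loss $\eta\in(0,1)$. The start state has two actions, both with reward zero.

- *Enter* leads uniformly to one of $n$ rooms. Each room has one action paying $R$ and $A-1$ actions paying zero.
- *Leave* leads to a state whose only action pays $R(1-\eta)$.

Entering is optimal. Rescale the second-layer entries to $(Q+\hat\rho)/R-1$ and the first-layer entries to $(Q+2\hat\rho)/R-1$. Room entries then start at $v_0=\hat\rho/R-1$ and have targets $0$ or $-1$. The entry $q$ of *enter* starts at $2v_0+1$.

The entry of *leave* never falls below $-\eta$, because all its targets are at least $-\eta$. Hence *enter* is never played again once $q<-\eta-\tau/R$.

Assume $v_0>0$, and define $v(t)>0$ by
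$$v(1+v)^{A-1}=v_0(1+v_0)^{A-1}e^{-t}.\tag{16}$$
Then $v'=-\kappa_0(v)$, where $\kappa_0(v)=v(1+v)/(1+Av)\in[v/A,v]$. Put $f(v)=v-\lambda A\kappa_0(v)$, and let $\bar q$ solve
$$\bar q'(t)=f(v(t/n))-\bar q(t),\qquad \bar q(0)=2v_0+1.\tag{17}$$

**Lemma 4.** *Suppose $\bar q(T)<-\eta$ for some $T$. As $\tau+\sup_k\alpha_k\to0$, the probability of*
$$\sum_k\alpha_k\mathbf 1\{\text{episode }k\text{ enters}\}\le T+1\tag{18}$$
*tends to one. If $n=1$, then (18) holds surely once $\tau+\sup_k\alpha_k$ is small enough.*

*Proof.* Let $t$ be the total step size spent so far on entering episodes, and consider $t\le T+1$. Each room has received total step size $t/n+o(1)$, uniformly. This is exact for $n=1$. Otherwise it holds in probability by Doob's inequality, since the relevant stopped martingale has variance $O((T+1)\sup_k\alpha_k)$.

Within a room, entries never rise, and only an entry within $\tau/R$ of the maximum is lowered. All entries of the room are therefore within $o(1)$ of each other. Each visit multiplies the product of their distances to their targets by exactly $1-\alpha_k$. By (16), every room entry equals $v(t/n)+o(1)$.

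Let $W$ be the sum of all $nA$ room entries. In an entering episode, (1) gives $\Delta q=\alpha_k(V(s')-q)+\lambda\Delta W$. Summing,
$$q(t)=q(0)+\int_0^t\big(v(u/n)-q(u)\big)\,du+\lambda nA\big(v(t/n)-v_0\big)+o(1).$$
Without the error term, this is the integral form of (17). Gronwall's inequality gives $q=\bar q+o(1)$. If $t$ ever reaches $T$, then at that point $q<-\eta-\tau/R$, and entering stops forever. □

### Failure above the threshold

Define
$$\ell(\lambda,A)=\frac{\big(\sqrt{\lambda(A-1)}-\sqrt{1-\lambda}\big)^2}{A},\qquad v_*=\frac1A\left(\sqrt{\frac{\lambda(A-1)}{1-\lambda}}-1\right).$$
Both are positive because $\lambda A>1$.

**Theorem 3.** *Let $1/A<\lambda<1$.*

*(a) There is a deterministic task in this family to which Lemma 4 applies for every $\hat\rho\ge1$.*

*(b) For every $\eta\in(0,\ell(\lambda,A))$, there is a task with $R=1$ and relative loss $\eta$ to which Lemma 4 applies for every $\hat\rho\ge2+v_*$.*

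*On the event (18), the sum in (4) is infinite whenever $\sum_k\alpha_k=\infty$. With a constant step size, all but finitely many episodes are then mistakes.*

*Proof.* (a) Take $n=1$ and $R=1/2$, so that $v_0\ge1$. Put $\beta=\lambda A-1>0$. The difference $z=\bar q-v$ satisfies
$$z'=-z-\beta\kappa_0(v),\qquad z(0)=v_0+1\le2v_0.$$
Since $v(t)\ge v_0e^{-t}$, we have $z(0)e^{-t}\le2v(t)$. Let $t_1$ be the time at which $v=1$. Equation (16) gives $e^{-u}\le v(t_1+u)\le2^{A-1}e^{-u}$ for $u\ge0$. Solving for $z$ and using $\kappa_0(v)\ge v/A$,
$$\bar q(t_1+u)\le e^{-u}\big(3\cdot2^{A-1}-\beta u/A\big).$$
At $u=2^{A+1}A/\beta$, the right side is at most $-2e^{-u}$. Take $\eta=e^{-u}$, which does not depend on $\hat\rho$.

(b) With $\omega=1+Av$, direct calculation gives
$$-Af(v)=\lambda(A-1)+(1-\lambda)-(1-\lambda)\omega-\frac{\lambda(A-1)}{\omega}.$$
Hence $f(v_*)=-\ell(\lambda,A)$. Let $t_*$ be the time at which $v=v_*$. From (17),
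$$\bar q(nt_*)=(2v_0+1)e^{-nt_*}+\int_0^{nt_*}e^{-u}f\big(v(t_*-u/n)\big)\,du.$$
Because $-v\le v'\le0$, we have $v_*\le v(t_*-u)\le v_*e^u$ for $0\le u\le t_*$. Since $v_0\ge1+v_*$, it follows that $t_*\ge\log(1+1/v_*)$. The first term is therefore at most $3v_*e^{-(n-1)t_*}$, which tends to zero uniformly in $\hat\rho$.

The same bounds, together with $|f(v)|\le Av$, show by dominated convergence that the integral tends to $f(v_*)$, again uniformly in $\hat\rho$. Thus one large $n$ gives $\bar q(nt_*)<-\eta$ for all $\hat\rho\ge2+v_*$. □

For example, $\ell(0.9,4)>0.44$. For fixed $\lambda$, the loss $\ell(\lambda,A)$ tends to $\lambda$ as $A$ grows.

## Conclusion

On tabular episodic tasks with small step sizes, exploration by an optimistic constant shift tolerates eligibility traces exactly up to $\lambda=1/A$. Up to this value, each state passes optimism back to its predecessors. Above it, the optimal action can be abandoned even without noise, and neither a larger shift nor a smaller step size prevents this.

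The results have three limits. The constants depend on the task, and the tolerances and step sizes that our proofs require shrink very quickly with the horizon. For stochastic tasks the proof needs $\tau>0$, and we do not know the threshold for $\tau=0$. Finally, we do not treat function approximation, or a stationary table on a continuing task with $\hat\rho\le\rho^*$.

## References

Abernethy, J.; Lee, C.; Sinha, A.; and Tewari, A. 2014. Online linear optimization via smoothing. In *COLT*.

Even-Dar, E., and Mansour, Y. 2001. Convergence of optimistic and incremental Q-learning. In *NIPS*.

Gilboa, I., and Schmeidler, D. 1997. Cumulative utility consumer theory. *International Economic Review* 38(4).

Harutyunyan, A.; Bellemare, M. G.; Stepleton, T.; and Munos, R. 2016. Q(λ) with off-policy corrections. In *ALT*.

Jin, C.; Allen-Zhu, Z.; Bubeck, S.; and Jordan, M. I. 2018. Is Q-learning provably efficient? In *NeurIPS*.

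Koenig, S., and Simmons, R. G. 1996. The effect of representation and knowledge on goal-directed exploration with reinforcement-learning algorithms. *Machine Learning* 22.

Machado, M. C.; Srinivasan, S.; and Bowling, M. 2015. Domain-independent optimistic initialization for reinforcement learning. In *AAAI Workshops*.

Munos, R.; Stepleton, T.; Harutyunyan, A.; and Bellemare, M. G. 2016. Safe and efficient off-policy reinforcement learning. In *NIPS*.

Oliviers, O., and Vinnicombe, G. 2026. Exploring starts are not enough: Counterexamples and a fix for Monte Carlo exploring starts. arXiv:2606.15247.

Sun, H.; Han, L.; Yang, R.; Ma, X.; Guo, J.; and Zhou, B. 2022. Optimistic curiosity exploration and conservative exploitation with linear reward shaping. arXiv:2209.07288.

Sutton, R. S., and Barto, A. G. 1998. *Reinforcement Learning: An Introduction*. MIT Press.

Wiewiora, E. 2003. Potential-based shaping and Q-value initialization are equivalent. *Journal of Artificial Intelligence Research* 19.

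Yang, S.; Gao, Y.; An, B.; Wang, H.; and Chen, X. 2016. Efficient average reward reinforcement learning using constant shifting values. In *AAAI*.
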